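\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cV}{\mathcal{V}}

\begin{document}
\title{A telescoping proof of the rate balance principle and its application to queueing models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The rate balance principle of Oz, Adan and Haviv concerns a process that enters two disjoint sets of states finitely often in bounded time. It says that passages from one set to the other occur at the same long-run rate in both directions, whenever these rates exist. We prove the principle in its full generality by writing the difference between the two counts as a single telescoping sum. We also shorten its application to the stationary G/Mn/1 and Mn/Gn/1 queues, where one equation gives both the balance relation for the queue length and the recursion for the conditional residual times.
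\end{abstract}

\section{Introduction}

Take a stochastic process and two disjoint sets of its states, $\cD$ and $\cU$, each entered finitely often in bounded time. An \emph{up segment} ends when the process enters $\cU$ for the first time since entering $\cD$, and a \emph{down segment} ends when the reverse happens. Oz, Adan and Haviv~\cite{OAH} proved that the numbers of up and down segments never differ by more than one, so that their long-run rates, when they exist, are equal. They called this the \emph{rate balance principle} (RBP). Their proof traces each segment back to the preceding one and shows that the two types alternate. We compute the difference directly instead. Label the entrances into $\cU$ by $1$ and those into $\cD$ by $0$. An entrance then changes the difference between the counts by exactly the change in label, and the sum of these changes telescopes.

The original proof is already short, and the devices that replace it are not new. The case where $\cD$ and $\cU$ are complementary is the classical balance between entries and exits; see Theorem~3.7 in~\cite{ES}. It is folklore that the patterns $01$ and $10$ occur equally often, up to one, in any binary word. Labeling a trajectory by the set it visited last is standard in the study of reaction rates; see, e.g.,~\cite{EMB}. Our observation is that the counts defined in~\cite{OAH} are exactly these two pattern counts for the word formed by the entrances, so that no further argument is needed.

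Section~\ref{sec:rbp} contains the statement and the complete proof of the RBP, followed by two examples. The remaining sections deal with applications. Section~\ref{sec:prel} gives one lemma on the stays of a stationary queue at a fixed length. Sections~\ref{sec:gm} and~\ref{sec:mg} obtain from it, by substitution, the balance relations and recursions of~\cite{OAH} for the G/Mn/1 and Mn/Gn/1 queues. Section~\ref{sec:sum} summarizes. Numbered references to~\cite{OAH}, and comparisons with its proofs, are to the arXiv version.

\section{Rate balance principle}\label{sec:rbp}

We use the setting of~\cite{OAH}. The process $X=\{X(t),t\ge0\}$ takes values in a Polish space $\cS$ and has right-continuous paths with left limits. The sets $\cD,\cU\subset\cS$ are non-empty, disjoint and Borel. For $\cV\in\{\cD,\cU\}$, an \emph{entrance into} $\cV$ is a time $t>0$ with $X(t^-)\notin\cV$ and $X(t)\in\cV$.

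Assume that, almost surely, every bounded interval contains finitely many entrances. Write $I^{\cV}_1<I^{\cV}_2<\cdots$ for the entrances into $\cV$, and put $I^{\cV}_0=0$. In~\cite{OAH} both sequences are also assumed to be infinite, which we do not require. The numbers of up and down segments completed by time $t$ are
\begin{equation}\label{eq:def}
\begin{aligned}
N^{\cU}(t)&=\#\{k\ge1: I^{\cU}_k\le t \text{ and } I^{\cU}_{k-1}<I^{\cD}_m<I^{\cU}_k \text{ for some } m\},\\
N^{\cD}(t)&=\#\{k\ge1: I^{\cD}_k\le t \text{ and } I^{\cD}_{k-1}<I^{\cU}_m<I^{\cD}_k \text{ for some } m\}.
\end{aligned}
\end{equation}

The next theorem is the RBP, Theorem~1 of~\cite{OAH}.

\begin{theorem}\label{thm:rbp}
On every path with finitely many entrances in each bounded interval, $|N^{\cU}(t)-N^{\cD}(t)|\le1$ for all $t\ge0$. Hence, if either of the following limits exists, then so does the other, and
\[
\lim_{t\to\infty}\frac{N^{\cU}(t)}{t}=\lim_{t\to\infty}\frac{N^{\cD}(t)}{t}.
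\]
\end{theorem}

\begin{proof}
List the entrances in $(0,t]$ chronologically; there are no ties, as $\cD\cap\cU=\emptyset$. Label them $z_1,\dots,z_r$, with $1$ for $\cU$ and $0$ for $\cD$. (If $r=0$, both counts vanish.) By~\eqref{eq:def}, an entrance is counted if and only if it is immediately preceded in the list by an entrance into the other set. Thus $N^{\cU}(t)$ counts the $j\ge2$ with $z_j-z_{j-1}=1$, and $N^{\cD}(t)$ counts those with $z_j-z_{j-1}=-1$. Therefore
\begin{equation}\label{eq:tel}
N^{\cU}(t)-N^{\cD}(t)=\sum_{j=2}^{r}(z_j-z_{j-1})=z_r-z_1\in\{-1,0,1\}.
\end{equation}
Divide by $t$ and let $t\to\infty$.
\end{proof}

\begin{remark}
The entrances in any bounded interval have consecutive indices, so their part of the sum in~\eqref{eq:tel} also telescopes. The bound of one therefore holds for the segments that end in any such interval.
\end{remark}

\begin{remark} \textbf{Comparison with earlier arguments}\\
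The proof in~\cite{OAH} starts from the end of an up segment and selects the least index $m$ that witnesses~\eqref{eq:def}. It shows that $I^{\cD}_m$ ends a down segment and that no up segment ends in between. It then exchanges the sets, concludes that the types alternate, and deduces the bound. The proof above needs neither the extremal index nor the alternation, and it gives the exact value of the difference.

One can also define passages through alternating hitting times, as in Doob's upcrossing argument or in transition path theory~\cite{LN}. Alternation then holds by construction, but to obtain Theorem~\ref{thm:rbp} one must still match those recursively defined times with the entrances counted in~\eqref{eq:def}. Identity~\eqref{eq:tel} works with~\eqref{eq:def} as it stands.
\end{remark}

In the two examples below, both of which appear in~\cite{OAH}, $X$ is integer valued and moves by steps of $\pm1$, finitely many in bounded time.

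\begin{example}\label{ex:lc} \textbf{Level crossing}\\
Take $\cD=\{k:k\le n\}$ and $\cU=\{k:k>n\}$. The entrances are the transitions $n\to n+1$ and $n+1\to n$, and all but the first are counted. The numbers of these two transitions in $(0,t]$ thus differ by at most a constant. So they have the same rate, whether a rate is taken to be a long-run average or, for a stationary process, an expected number per unit time.
\end{example}

\begin{example} \textbf{Two-step transitions}\\
Take $\cD=\{k:k<n\}$ and $\cU=\{k:k>n\}$. Now $z_j$ records the direction of the $j$th exit from state $n$. The process always returns to $n$ from the side to which it left. Hence a pattern $01$ is a pair of consecutive transitions $n-1\to n\to n+1$, and a pattern $10$ is a pair $n+1\to n\to n-1$. Only a pair ending at the first exit from $n$ is missed, so the two kinds of pairs have equal rates whenever these exist. For instance, the path in Figure~1 of~\cite{OAH}, where $n=3$, has the word $011010$, with two patterns of each kind.
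\end{example}

\section{Preliminaries}\label{sec:prel}

Let $W$ be a positive random variable with cumulative distribution function (CDF) $F$ and Laplace--Stieltjes transform $F^*$. Let $Y$ be an independent exponential variable with rate $\theta>0$. Following~\cite{OAH}, we write $D_{\theta,F}$ for the CDF of $W-Y$ given $Y<W$. Since $P(Y<W)=1-F^*(\theta)$,
\begin{equation}\label{eq:race}
P(0<W-Y\le w)=(1-F^*(\theta))D_{\theta,F}(w),\qquad w\ge0.
\end{equation}

From now on the queue is stationary, and a \emph{rate} is an expected number per unit time. In both models below, a \emph{stay} at a given queue length $n\ge1$ has the following form. It begins with a clock showing a remaining time $W>0$, and it lasts $\min(W,Y)$. Here $Y$ is exponential with a rate $\theta$ that depends only on $n$, and is independent of $W$ and of the past. If $Y<W$, we say that the stay is \emph{interrupted}, with \emph{residual} $W-Y$. A class of events has \emph{rate $\alpha$ and CDF $F$} if, for every $w$, those at which the clock shows at most $w$ have rate $\alpha F(w)$.

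\begin{lemma}\label{lem:stay}
Let $0<\alpha,\beta<\infty$. Suppose that the beginnings of the stays at a given queue length split into two classes, one with rate $\alpha$ and CDF $F$, the other with rate $\beta$ and CDF $H$. Suppose also that the interruptions have rate $\beta$ and CDF $R$. Then
\begin{equation}\label{eq:bal}
\alpha(1-F^*(\theta))=\beta H^*(\theta)
\end{equation}
and
\begin{equation}\label{eq:rec}
R=(1-H^*(\theta))D_{\theta,H}+H^*(\theta)D_{\theta,F}.
\end{equation}
\end{lemma}

\begin{proof}
We first show that, for $w\ge0$,
\begin{equation}\label{eq:flow}
\beta R(w)=\alpha(1-F^*(\theta))D_{\theta,F}(w)+\beta(1-H^*(\theta))D_{\theta,H}(w).
\end{equation}
Consider the stays that are interrupted with residual at most $w$. The expected number of them that end in $(0,t]$ is $t$ times the left side. Conditioning at the beginning of each stay and using~\eqref{eq:race}, the expected number that begin in $(0,t]$ is $t$ times the right side. Stays do not overlap, so these numbers differ by at most one for all $t$, which proves~\eqref{eq:flow}. Letting $w\to\infty$ gives~\eqref{eq:bal}, and substituting~\eqref{eq:bal} into~\eqref{eq:flow} gives~\eqref{eq:rec}.
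\end{proof}

\begin{remark}
The division into two classes comes from the proofs of Theorems~8 and~11 in~\cite{OAH}, and Remarks~5.1 and~6.1 there obtain the mixing weights by level crossing. In that paper the balance relation, the weights and the recursion are proved separately. Leaving the distributions unnormalized, as in~\eqref{eq:flow}, gives them together.
\end{remark}

\section{The G/Mn/1 queueing model}\label{sec:gm}

In this model the inter-arrival times are independent and positive, with CDF $G$ and finite mean $1/\lambda$. While $n\ge1$ customers are present, service is completed at exponential rate $\mu_n>0$. Assume that the system is stationary, with queue length probabilities $\pi_n>0$. Let $a_n$ be the probability that an arrival finds $n$ customers. Let $R_n$ be the CDF of the residual inter-arrival time at departures that leave $n$ behind. The following combines Theorems~7 and~8 of~\cite{OAH}.

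\begin{theorem}
In this stationary G/Mn/1 queue, for $n\ge1$,
\[
\frac{\pi_{n+1}\mu_{n+1}}{\pi_n\mu_n}=\frac{a_n}{a_{n-1}}=\frac{G^*(\mu_n)}{1-R_n^*(\mu_n)}
\]
and
\[
R_{n-1}=(1-G^*(\mu_n))D_{\mu_n,G}+G^*(\mu_n)D_{\mu_n,R_n}.
\]
\end{theorem}

\begin{proof}
Example~\ref{ex:lc} gives $\lambda a_{k-1}=\pi_k\mu_k$ for all $k\ge1$. Let the clock be the residual inter-arrival time, and let $\theta=\mu_n$. A stay at $n$ begins either with a departure, at rate $\alpha=\pi_{n+1}\mu_{n+1}=\lambda a_n$ and with $F=R_n$, or with an arrival, at rate $\beta=\lambda a_{n-1}$ and with $H=G$. The interruptions are the departures that leave $n-1$ behind. They have rate $\pi_n\mu_n=\beta$ and CDF $R_{n-1}$. Apply Lemma~\ref{lem:stay}.
\end{proof}

\section{The Mn/Gn/1 queueing model}\label{sec:mg}

Now customers arrive at exponential rate $\lambda_n>0$ while $n$ are present. A service that starts with $n$ customers present has a positive duration with CDF $G_n$, independently of the past. Assume again that the system is stationary, with queue length probabilities $\pi_n>0$. For $n\ge1$, let $R_n$ be the CDF of the residual service time at arrivals that find $n$ customers, and put $R_0=G_1$.

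When $G_n$ does not depend on $n$, these distributions were found in~\cite{K} by the supplementary variable method, and a probabilistic derivation is given in~\cite{EM}. State-dependent service is treated in~\cite{AB}. The following combines Theorems~10 and~11 of~\cite{OAH}.

\begin{theorem}
In this stationary Mn/Gn/1 queue, for $n\ge1$,
\[
\pi_{n-1}\lambda_{n-1}(1-R_{n-1}^*(\lambda_n))=\pi_n\lambda_nG_n^*(\lambda_n)
\]
and
\[
R_n=(1-G_n^*(\lambda_n))D_{\lambda_n,G_n}+G_n^*(\lambda_n)D_{\lambda_n,R_{n-1}}.
\]
In particular, $R_1=D_{\lambda_1,G_1}$.
\end{theorem}

\begin{proof}
Let the clock be the residual service time, and let $\theta=\lambda_n$. The interruptions of stays at $n$ are the arrivals that find $n$ customers. They have rate $\beta=\pi_n\lambda_n$ and CDF $R_n$. A stay at $n$ begins either with an arrival, at rate $\alpha=\pi_{n-1}\lambda_{n-1}$ and with $F=R_{n-1}$, or with a departure, with $H=G_n$. By Example~\ref{ex:lc}, these departures have rate $\beta$. Apply Lemma~\ref{lem:stay}.
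\end{proof}

\section{Summary}\label{sec:sum}

For a path with finitely many entrances in bounded time, the number of up segments minus the number of down segments equals the label of the last entrance minus the label of the first. This identity proves the rate balance principle. For the stationary G/Mn/1 and Mn/Gn/1 queues, its level crossing case leads to the single equation~\eqref{eq:flow}. The total mass of that equation is the balance relation for the queue length, and its normalized form is the recursion for the residual times.

\begin{thebibliography}{9}

\bibitem{AB}
Abouee-Mehrizi, H. and O. Baron (2016), ``State-dependent M/G/1 queueing systems,'' \emph{Queueing Systems}, \textbf{82}, 121--148.

\bibitem{EM}
Economou, A. and A. Manou (2015), ``A probabilistic approach for the analysis of the Mn/G/1 queue,'' \emph{Annals of Operations Research}, published online, doi:10.1007/s10479-015-1943-0.

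\bibitem{ES}
El-Taha, M. and S. Stidham Jr. (1999), \emph{Sample-Path Analysis of Queueing Systems}, Springer.

\bibitem{EMB}
van Erp, T. S., D. Moroni and P. G. Bolhuis (2003), ``A novel path sampling method for the calculation of rate constants,'' \emph{Journal of Chemical Physics}, \textbf{118}, 7762; arXiv:cond-mat/0210614.

\bibitem{K}
Kerner, Y. (2008), ``The conditional distribution of the residual service time in the Mn/G/1 queue,'' \emph{Stochastic Models}, \textbf{24}, 364--375.

\bibitem{LN}
Lu, J. and J. Nolen (2013), ``Reactive trajectories and the transition path process,'' arXiv:1303.1744.

\bibitem{OAH}
Oz, B., I. Adan and M. Haviv (2015), ``A rate balance principle and its application to queueing models,'' arXiv:1510.02779. Journal version: \emph{Queueing Systems}, \textbf{87} (2017), 95--111.

\end{thebibliography}

\end{document}
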